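# Unbiased Similarity Estimation Without Post-Processing: The Exact Optimal Variance for the Jaccard Index

Claude

*Autonomous unpublished manuscript*

## Abstract

Martínez, Viola and Wang estimate the similarity of two sets by the similarity of their samples, after a pair-dependent filtering step that removes bias. We determine what can be achieved without this step, for arbitrary coordinated non-empty samples from an infinite universe.

Of the nine measures they consider, only the Jaccard index $J$ admits an exactly unbiased scheme other than keeping the whole set, and we characterize all such schemes. For every expected sample size $k>1$, their least possible worst-case variance at similarity $J$ is exactly
$$J(1-J)\cdot\frac1L\int_0^L\frac{t\,dt}{e^t-1},\qquad\text{where }\ \frac{e^L-1}{L}=k.$$
This is asymptotic to $\pi^2J(1-J)/(6\ln k)$, whereas filtering achieves $J(1-J)/k$. The lower bound holds even if the samples are replaced by arbitrary sets of tokens. We also find the sharp constant for samples of expected size $O(|A|^c)$, $0<c<1$. Finally, allowing bias does not close the gap: for the Jaccard, Sørensen-Dice and cosine similarities on large universes, the optimal worst-case mean squared error is asymptotic to an explicit constant divided by $\ln k$.

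## Introduction

Suppose that every set $A$ is replaced, once and for all, by a small random sample $S_A$, and that we report $\sigma(S_A,S_B)$ whenever the similarity $\sigma(A,B)$ is requested.

- For which measures $\sigma$ can the answer be unbiased?
- Which sampling schemes make it so?
- What is the smallest variance for a given sample size?
- How much do we gain from growing samples, or from accepting some bias?

Broder [2] obtained an unbiased estimator of the Jaccard index from samples of size $k$, by discarding part of the two samples when they are compared. Its variance is at most $J(1-J)/k$. Martínez, Viola and Wang [8] extended this approach, with asymptotic unbiasedness, to nine measures and to samples of variable size. They too filter each pair of samples, and they conclude that some post-processing is needed to avoid bias.

We show that, for exact unbiasedness, this conclusion holds for eight of the nine measures and fails for the Jaccard index (Theorem 1). For the Jaccard index, post-processing instead buys an exponential saving in sample size, which we quantify in Theorems 2–4.

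The closest structural result is due to Broder and Mitzenmacher [3]. They showed that schemes which estimate $J$ by testing samples for equality are equivalent to min-wise independent permutations. Theorem 1 extends the one-element case to samples of any size, where ties become possible. The known lower bounds for arbitrary estimators, such as those of Pagh, Stöckel and Woodruff [9], are polynomial in the accuracy and cannot detect our gap. Haeupler, Manasse and Talwar [6] reduce sets to small sets while approximately preserving $J$, but they store several scales and select a common one for each pair. Chierichetti et al. [5] bound how well collision probabilities can approximate set similarities.

We borrow three ideas. The passage from choice functions to weak orders is Arrow's [1]. The number of ties for the maximum of geometric variables, and its relation to the logarithmic distribution, is a classical subject [4, 7]. Random offsets have been used to remove periodic fluctuations from sketches, for instance in [10].

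## Applications

An estimator without post-processing lets us pass the samples to any existing procedure for $\sigma$, such as a similarity join, a metric index or a clustering routine, without changing that procedure.

- The optimal sampler of Theorem 2 works in one pass and does not need to know $|A|$. The sample of $A\cup B$ can be computed from $S_A$ and $S_B$.
- High accuracy is out of reach. Filtering guarantees variance at most $J(1-J)/100$ with 100 elements. On sets of unrestricted size, an unbiased scheme without post-processing needs expected size above $10^{69}$ for the same guarantee.
- The sample sizes $\log n$ and $n^c$ proposed in [8] do not avoid the difficulty. For the three measures of Theorem 4 on an $n$-element universe, they give optimal mean squared errors of order $1/\log\log n$ and $1/\log n$.

Our lower bounds concern the estimator $\sigma(S_A,S_B)$ itself. They do not apply to other comparison rules, such as counting matches among $k$ independent MinHash values.

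## A Few Technicalities

All sets are finite and non-empty. The universe is $\mathbb N$, except in Theorem 4. With $a=|A|$, $b=|B|$ and $z=|A\cap B|$, the nine measures are as follows.

| Measure | Value | Measure | Value |
|---|---|---|---|
| Jaccard | $z/(a+b-z)$ | Simpson | $z/\min(a,b)$ |
| Sørensen-Dice | $2z/(a+b)$ | Braun-Blanquet | $z/\max(a,b)$ |
| Cosine | $z/\sqrt{ab}$ | Kulczynski 1 | $z/(a+b-2z)\in[0,\infty]$ |
| Correlation | $z^2/(ab)$ | Kulczynski 2 | $(z/a+z/b)/2$ |
| Containment | $z/a$ | | |

A *sketch* is a random map $A\mapsto S_A$ whose values are finite non-empty sets of arbitrary tokens. The joint distribution of the $S_A$ is unrestricted. A sketch is a *sampler* if always $S_A\subseteq A$. It has *size* $k$ if $\mathbb E\{|S_A|\}\le k$ for all $A$. It is *unbiased* for $\sigma$ if $\mathbb E\{\sigma(S_A,S_B)\}=\sigma(A,B)$ for all $A,B$. There are countably many sets, so statements that hold almost surely for each pair hold almost surely for all pairs at once.

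A *weak order* is a total and transitive relation $\succeq$, that is, a ranking with ties. We write $T_A$ for the set of top elements of $A$.

**Lemma 1** (Arrow [1]). *Suppose that non-empty sets $T_A\subseteq A$ satisfy*
$$A\subseteq B,\quad T_B\cap A\ne\emptyset\quad\Longrightarrow\quad T_A=T_B\cap A.\tag{1}$$
*Then they are the sets of top elements of a weak order.*

*Proof.* Put $x\succeq y$ if $x\in T_{\{x,y\}}$. This relation is total. By (1), an element of $T_B$ is $\succeq$ every element of $B$. Also by (1), if $x\in B$ and $x\succeq y$ for some $y\in T_B$, then $x\in T_B$. Finally, if $x\succeq y\succeq w$, the last property and non-emptiness force $x\in T_{\{x,y,w\}}$, so $x\succeq w$. ∎

**Lemma 2.** *Let $S$ be a sketch that is unbiased for $J$. Almost surely, the sets $S_{\{x\}}$ are pairwise disjoint and there is a weak order such that*
$$S_A=\bigcup_{x\in T_A}S_{\{x\}}\quad\text{for all }A.\tag{2}$$
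*Moreover, if $|U|=m$, $0<\alpha<1$ and $\alpha m$ is an integer, then some $A\subset U$ with $|A|=\alpha m$ satisfies*
$$\mathbb V\{J(S_A,S_U)\}\ \ge\ \alpha(1-\alpha)\left(\mathbb E\left\{\frac1{|T_U|}\right\}-\frac1m\right).\tag{3}$$

*Proof.* Disjoint sets have similarity 0, so their sketches are almost surely disjoint. If $B$ is the disjoint union of $A$ and $A'$, then
$$J(S_A,S_B)+J(S_{A'},S_B)\le\frac{|S_A\cap S_B|+|S_{A'}\cap S_B|}{|S_B|}\le1.$$
The left side has expectation 1, so both inequalities are almost surely equalities. The first says that each of $S_A,S_{A'}$ is contained in $S_B$ or disjoint from it. The second says that together they cover $S_B$. Hence $S_B$ is $S_A$, $S_{A'}$ or $S_A\cup S_{A'}$.

By induction on cardinality, (2) holds for unique non-empty sets $T_A\subseteq A$, and $T_B$ is $T_A$, $T_{A'}$ or $T_A\cup T_{A'}$. This gives (1), and Lemma 1 applies.

Put $\omega_x=|S_{\{x\}}|/|S_U|$ for $x\in T_U$, and $\omega_x=0$ for other $x\in U$. For any map of the form (2) with disjoint $S_{\{x\}}$, we have
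$$J(S_A,S_B)=\sum_{x\in A\cap B}\omega_x\qquad\text{whenever }A\cup B=U.\tag{4}$$
Indeed, (4) follows from (1) if $T_U$ meets both sets, and otherwise both sides vanish.

Now take $B=U$, and let $A$ be a uniform subset of size $\alpha m$. For fixed $S$, the sum in (4) has mean $\alpha$ and variance
$$\alpha(1-\alpha)\frac m{m-1}\Big(\sum_x\omega_x^2-\frac1m\Big).$$
Since $\sum_x\omega_x^2\ge1/|T_U|\ge 1/m$, taking expectations over $S$ shows that (3) holds on average over $A$. ∎

The next identity lets us treat all weak orders at once. If the set size $m$ is given weight $1/m$, the classes of tied elements contribute separately.

**Lemma 3.** *Fix a weak order on $[n]=\{1,\dots,n\}$. Let its classes, from the top, have sizes $t_1,t_2,\dots$, and put $s_i=t_1+\dots+t_i$. Let $U_m$ consist of the first $m$ entries of a uniform permutation of $[n]$, and let $M_m=|T_{U_m}|$. For every function $g$,*
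$$\sum_{m=1}^n\frac{\mathbb E\{g(M_m)\}}m=\sum_i\sum_{j\ge1}\frac{g(j)}j\,\rho_{ij},\qquad \rho_{ij}=\binom{t_i}j\Big/\binom{s_i}j,$$
*where $\rho_{ij}=0$ for $j>t_i$.*

*Proof.* Let $E_m$ be the event that $T_{U_m}$ consists of $j$ elements of class $i$. Given $E_m$, the $m$th entry is one of them with probability $j/m$. Consider the subsequence of entries that belong to the first $i$ classes. Then $(j/m)\Pr\{E_m\}$ is the probability that its first $j$ terms all lie in class $i$ and that the $j$th occurs at position $m$. Summing over $m$ gives $\rho_{ij}$. Now multiply by $g(j)/j$ and sum over $i$ and $j$. ∎

When we apply Lemma 3 to a sketch, we restrict its weak order to $[n]$ and draw the permutation independently. We write $H_n=\sum_{m\le n}1/m$.

## Results

### Which schemes are unbiased

**Theorem 1.**

*(a) A sampler is unbiased for $J$ if and only if, almost surely, $S_A=T_A$ for a random weak order with the following property: after ties are broken uniformly at random, every element of every set $U$ is its top element with probability $1/|U|$.*

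*(b) For each of the other eight measures, every unbiased sampler satisfies $S_A=A$ almost surely.*

*Proof.* (a) A sampler has $S_{\{x\}}=\{x\}$, so Lemma 2 gives $S_A=T_A$ if it is unbiased. For a sampler of this form, $\omega_x$ is the probability that $x$ wins the tie-break in $U$. By (4), the condition $\mathbb E\{\omega_x\}=1/|U|$ is sufficient for unbiasedness. The pairs $(\{x\},U)$ show that it is necessary.

(b) Put $\psi(m)=m\,\sigma(\{1\},[m])$. Summing the unbiasedness conditions for $(\{x\},B)$ over $x\in B$ gives $\mathbb E\{\psi(|S_B|)\}=\psi(|B|)$. The function $\psi(m)$ equals

- $2m/(m+1)$ for Sørensen-Dice and $\sqrt m$ for cosine,
- $m$ for containment and Simpson,
- $m/(m-1)$ for Kulczynski 1 and $(m+1)/2$ for Kulczynski 2.

All of these are strictly monotone, and $|S_B|\le|B|$. Hence $S_B=B$ almost surely for these six measures.

For the remaining two measures and $A\subsetneq B$, we have
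$$\sigma(S_A,S_B)\le\frac{|S_A\cap S_B|}{|S_B|}\le\frac{|A\cap S_B|}{|S_B|}.$$
Add the same inequalities for $B\setminus A$. The left sides have total expectation 1 and the right sides add up to 1, so equality holds almost surely. Thus
$$A\cap S_B\subseteq S_A.\tag{5}$$
If $A\cap S_B\ne\emptyset$, equality also gives $S_A\subseteq S_B$ for correlation, and $|S_A|\le|S_B|$ for Braun-Blanquet.

*Correlation.* The samples satisfy (1), so they come from a weak order. Take the three 2-subsets of a triple and add their three pairwise similarities. The true total is $3/4$. The estimated total is $3/4$ if all three elements are tied, and 1 otherwise. So all elements are almost surely tied.

*Braun-Blanquet.* Let $m\ge2$, and assume inductively that sets of size $m-1$ are kept whole. The sample of an $m$-set meets one of its $(m-1)$-subsets, so it has at least $m-1$ elements.

Fix $U$ of size $m+1$ and write $S_i=S_{U\setminus\{i\}}$ for $i\in U$. Call $i$ *deficient* if $S_i=U\setminus\{i,x_i\}$ for some $x_i\ne i$. For $i\ne j$, the error $e_{ij}=\sigma(S_i,S_j)-(m-1)/m$ has mean zero.

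- If $i$ is not deficient, then $e_{ij}\le0$ for every $j$.
- If $i$ is deficient, then $e_{i,x_i}\le1/m$, with equality only if $S_{x_i}=S_i$. For each of the other $m-1$ indices $j$, we have $e_{ij}\le\frac{m-2}{m-1}-\frac{m-1}m=-\frac1{m(m-1)}$.

In both cases $\sum_je_{ij}\le0$, so all these bounds are almost surely attained. Suppose that some $i$ is deficient. Then $e_{ij}\ne0$ for all $j\neq i$, so every index is deficient and $i\mapsto x_i$ is an involution. Each $y\in U$ is therefore missing from some $S_i$ with $i\ne y$. For $y\in S_U$ this contradicts (5), which completes the induction. ∎

### The exact optimal variance

For $L>0$ define
$$\kappa(L)=\frac{e^L-1}L,\qquad v(L)=\frac1L\int_0^L\frac{t\,dt}{e^t-1}.$$
Let the hash values $h(x)$ be independent standard exponential variables, and let $\theta$ be an independent uniform variable on $[0,1)$. The *geometric sampler* keeps all the elements of $A$ that maximize $\lfloor h(x)/L-\theta\rfloor$. Like the samples in [8], these are the elements of $A$ whose hash values exceed a threshold.

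**Theorem 2.** *Let $k>1$ be real, and let $L$ solve $\kappa(L)=k$.*

*(a) The geometric sampler has size $k$ and is unbiased for $J$. For all $A,B$,*
$$\mathbb V\{J(S_A,S_B)\}\le v(L)\,J(A,B)\,(1-J(A,B)).$$

*(b) Let $S$ be any sketch of size $k$ that is unbiased for $J$. For every rational $\alpha\in(0,1)$ and every $V<v(L)$, there are arbitrarily large sets $A\subset B$ with $J(A,B)=\alpha$ and*
$$\mathbb V\{J(S_A,S_B)\}>V\alpha(1-\alpha).$$

*(c) If in addition $|S_A|\le k$ always holds, then (b) is true for every $V<1$.*

Part (c) shows that variable size is essential: with a hard cap, the worst-case variance is that of a single MinHash value. As $k\to\infty$ we have $L\sim\ln k$ and $v(L)\sim\pi^2/(6\ln k)$.

| $k$ | 2 | 10 | 100 | $10^3$ | $10^6$ |
|---|---|---|---|---|---|
| $v(L)$ | 0.729 | 0.420 | 0.252 | 0.180 | 0.099 |

*Proof.* (a) Unbiasedness follows from symmetry and Theorem 1(a). Put $p=1-e^{-L}$, and let $N$ have the logarithmic distribution $\Pr\{N=j\}=p^j/(jL)$, $j\ge1$. Then
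$$\mathbb E\{N\}=\kappa(L),\qquad\mathbb E\{1/N\}=v(L).\tag{6}$$
The second identity holds because the derivative of $\sum_jp^j/j^2$ with respect to $L$ is $L/(e^L-1)$.

Let $|U|=m$ and $M=|S_U|$. For $j<m$, we have $M=j$ exactly when there is a point $y>0$ of $L(\theta+\mathbb Z)$ with $j$ hash values in $[y,y+L)$ and all the others below $y$. Such a point is unique. Averaging over $\theta$ gives
$$\Pr\{M=j\}=\frac1L\int_0^\infty\binom mj(pe^{-y})^j(1-e^{-y})^{m-j}\,dy=\frac{p^j}{jL}.$$
So $M$ is distributed as $\min(m,N)$, and $\mathbb E\{M\}\le k$.

Now let $U=A\cup B$, with $m\ge2$ (the case $m=1$ is trivial). Given $M$, the set $S_U$ is a uniform $M$-subset of $U$. By (4) and the formula for the hypergeometric variance,
$$\mathbb V\{J(S_A,S_B)\}=J(1-J)\,\mathbb E\left\{\frac{m-M}{M(m-1)}\right\}\le J(1-J)\,\mathbb E\{1/N\}.$$

(b) Suppose that the variance is at most $V\alpha(1-\alpha)$ for all sufficiently large nested pairs of similarity $\alpha$. We prove that $V\ge v(L)$.

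*Step 1: two moment bounds.* In the setting of Lemma 3, (2) gives $\mathbb E\{M_m\}\le k$. By (3), $\mathbb E\{1/M_m\}\le V+1/m$ for all large multiples $m$ of the denominator of $\alpha$. Also, $M_{m+1}=M_m$ unless entry $m+1$ belongs to $T_{U_{m+1}}$, which has probability at most $k/(m+1)$. Hence, for a constant $C$ independent of $n$,
$$\mathbb E\{M_m\}\le k,\qquad\mathbb E\{1/M_m\}\le V+C/m\qquad(1\le m\le n).\tag{7}$$

*Step 2: a supporting line.* The function $\beta(t)=t/(e^t-1)$ has negative derivative. It is convex, because $\beta(t)=\frac t2\coth\frac t2-\frac t2$ and $(x\coth x)''=2(x\coth x-1)/\sinh^2x>0$. Therefore
$$v(y)=\int_0^1\beta(yu)\,du\qquad\text{and}\qquad\kappa(y)=\int_0^1e^{yu}\,du$$
are convex, and $\mu=-v'(L)/\kappa'(L)$ is positive. The convex function $v+\mu\kappa$ attains its minimum $\nu=v(L)+\mu k$ at $L$.

Put $g(j)=1/j+\mu j-\nu$. For $q=1-e^{-y}\in(0,1)$, the identities (6) give
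$$\sum_{j\ge1}\frac{g(j)}jq^j=y\,\big(v(y)+\mu\kappa(y)-\nu\big)\ge0.\tag{8}$$

*Step 3: passing to finite classes.* Let $G_K(q)=\sum_{j\le K}g(j)q^{j-1}/j$. For $K\ge\nu/\mu$ these polynomials are non-decreasing in $K$ on $[0,1]$. Their limit is non-negative on $(0,1)$ by (8), non-negative at 0 by continuity of the power series, and $+\infty$ at 1. Given $\varepsilon>0$, compactness yields $K\ge\nu/\mu$ with $G_K>-\varepsilon$ on all of $[0,1]$.

For class $i$, put $q_i=t_i/s_i$. Then
$$0\le q_i^j-\rho_{ij}\le\binom j2\frac{q_i}{s_i}.$$
To see the upper bound, draw $j$ times with replacement from the first $i$ classes. The draws are distinct and all in class $i$ with probability at most $\rho_{ij}$. Two specified draws are equal and in class $i$ with probability $q_i/s_i$.

Dropping the non-negative terms with $j>K$, we obtain a constant $C'$, independent of $n$ and of the order, such that
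$$\sum_j\frac{g(j)}j\rho_{ij}\ge-\varepsilon\frac{t_i}{s_i}-C'\frac{t_i}{s_i^2}.$$

*Step 4: summation.* We have $\sum_it_i/s_i\le H_n$ and $\sum_it_i/s_i^2\le\sum_{r\ge1}r^{-2}<2$. Lemma 3 and (7) now give
$$(V+\mu k-\nu)H_n+2C\ \ge\ \sum_{m\le n}\frac{\mathbb E\{g(M_m)\}}m\ \ge\ -\varepsilon H_n-2C'.$$
Divide by $H_n$, let $n\to\infty$, and then let $\varepsilon\to0$. We get $V\ge\nu-\mu k=v(L)$.

(c) By (2), no class has more than $k$ elements. So $U_m$ contains a tied pair with probability at most $\binom m2(k-1)/(n-1)$. For fixed $m$, it follows that $\mathbb E\{1/M_m\}\to1$ as $n\to\infty$. Now apply (3) with $m$ large. ∎

### Samples that grow with the set

With growing samples, the estimator can be exactly unbiased and have vanishing variance, with no filtering.

**Theorem 3.** *Fix $0<c<1$ and put $\Lambda=\ln\frac1{1-c}$. Write $m=|A\cup B|$ and $J=J(A,B)$.*

*(a) There is a sampler, unbiased for $J$, with $\mathbb E\{|S_A|\}\le1+|A|^c$ and, as $m\to\infty$,*
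$$\mathbb V\{J(S_A,S_B)\}\le\left(\frac{\pi^2}{6\Lambda}+o(1)\right)\frac{J(1-J)}{\ln m}.$$

*(b) Suppose that a sketch is unbiased for $J$, has $\mathbb E\{|S_A|\}=O(|A|^c)$, and has variance at most $C\,J(1-J)/\ln m$ for all pairs with $m$ large. Then $C\ge\pi^2/(6\Lambda)$.*

*Proof.* (a) Keep the elements that maximize $\lfloor(\ln h(x))/\Lambda-\theta\rfloor$. This sampler is unbiased by symmetry. Let $h_1>\dots>h_m$ be the hash values of an $m$-set, and let $M$ be the size of its sample.

Every sampled value exceeds $(1-c)h_1$. Given the maximum, each other element does so with probability at most $e^{-(1-c)h_1}$. Since $\mathbb E\{e^{-h_1}\}=1/(m+1)$, Jensen's inequality gives $\mathbb E\{M\}\le1+m^c$.

With $h_{m+1}=0$, the spacings $h_j-h_{j+1}$ are independent exponentials of means $1/j$. Put $r=\lceil\ln^2m\rceil$ and $y=H_m-H_r-1\sim\ln m$. Chebyshev's inequality gives $\Pr\{h_{r+1}<y\}\le1/r$. For $j\le r$, the event $M=j$ requires a point of $\Lambda(\theta+\mathbb Z)$ between $\ln h_{j+1}$ and $\ln h_j$. Hence
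$$\Pr\{M=j,\ h_{r+1}\ge y\}\le\frac{\mathbb E\{h_j-h_{j+1}\}}{\Lambda y}=\frac1{j\Lambda y}.$$
Thus $\mathbb E\{1/M\}\le\pi^2/(6\Lambda y)+2/r$, and we conclude as in Theorem 2(a).

(b) Put $F_i=\sum_j\rho_{ij}/j^2$. By (3) with $\alpha=1/m$, we have $\mathbb E\{1/M_m\}\le C/\ln m+1/m$ for large $m$. Lemma 3 then gives
$$\mathbb E\Big\{\sum_iF_i\Big\}\le C\ln\ln n+O(1).\tag{9}$$
Fix a small $\varepsilon>0$ and $c<c'<c''<1$, and put $\Lambda''=\ln\frac1{1-c''}$. The constants below do not depend on $n$.

We first bound the class sizes. Let $W_m$ be the total size of the classes with $s_{i-1}\le n/(2m)$, where $s_0=0$. Given the order, each of their elements lies in $T_{U_m}$ with probability at least $\frac mn(1-\frac{ms_{i-1}}n)\ge\frac m{2n}$. So $\mathbb E\{W_m\}=O(nm^{c-1})$. By Markov's inequality and a union bound, there is a constant $K$ such that, with probability at least $1-\varepsilon$,
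$$W_m\le Knm^{c'-1}\quad\text{for all powers of two }m\le n.$$
Assume that this event occurs.

Put $\tau_i=\ln(n/(s_i+1))$, and consider the classes with $\tau_{i-1}\ge\tau^*$, where $\tau^*$ is a large constant. For such a class, let $m$ be the largest power of two not exceeding $e^{\tau_{i-1}}/2$. Then $s_i\le W_m$, and so
$$\tau_i\ge(1-c')\tau_{i-1}-O(1)\ge(1-c'')\tau_{i-1}.$$
Thus $\lambda_i=\ln(\tau_{i-1}/\tau_i)$ is at most $\Lambda''$.

Let $d_i=\tau_{i-1}-\tau_i$. As $d_i\to\infty$, we have $t_i\to\infty$ and $t_i/s_i\to1$, so $\rho_{ij}\to1$ for each $j$. Hence there is $d^*=d^*(\varepsilon)$ such that $F_i\ge\pi^2/6-\varepsilon$ whenever $d_i\ge d^*$. If $d_i<d^*$, then
$$F_i\ge\frac{t_i}{s_i+1}=1-e^{-d_i}\ge\frac{d_i}{1+d^*}\ge\frac{\tau_i\lambda_i}{1+d^*}.$$
For $\tau^*$ large enough, both cases give $F_i\ge(\pi^2/6-\varepsilon)\lambda_i/\Lambda''$.

The $\lambda_i$ of these classes telescope to at least $\ln\ln n-\ln\tau^*$. Comparison with (9) gives $C\ge(1-\varepsilon)(\pi^2/6-\varepsilon)/\Lambda''$. Finally, let $\varepsilon\to0$ and $c''\to c$. ∎

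### Allowing bias

Let $\sigma$ be the Jaccard, Sørensen-Dice or cosine similarity. Its value on nested sets of size ratio $\alpha$ is $f(\alpha)=\alpha$, $2\alpha/(1+\alpha)$ or $\sqrt\alpha$, respectively. In each case $f^{-1}$ is 2-Lipschitz on $[0,1]$. For sets of sizes $a\le b$ we have
$$J\le\sigma\le f(J)\le f(a/b)\le\sqrt{a/b}.\tag{10}$$
Define
$$\gamma_\sigma=\max_{s>0}\ s\,f(e^{-s})^2.$$
The three values are $1/(2e)$, $0.3088\ldots$ and $1/e$. They are attained at $s=1/2$, $0.7388\ldots$ and $1$, so in each case $1/3<e^{-s}<2/3$.

Let $R_\sigma(n,k)$ be the infimum, over all sketches of size $k$ on the universe $[n]$, of
$$\max_{A,B\subseteq[n]}\mathbb E\{(\sigma(S_A,S_B)-\sigma(A,B))^2\}.$$

**Theorem 4.** *For these three measures, and integers $k\ge4$ and $n\ge2k$,*
$$R_\sigma(n,k)=\Theta\left(\min\left\{\frac1{\ln k},\ \frac{\ln^2(n/k)}{\ln^2k}\right\}\right).$$
*If $k\to\infty$ and $\ln(n/k)/\sqrt{\ln k}\to\infty$, then $R_\sigma(n,k)\sim\gamma_\sigma/\ln k$. The upper bounds are attained by samplers with $|S_A|\le k$ always.*

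*Proof of the lower bounds.* Fix a sketch with worst-case mean squared error $R$. We first show that accurate estimates force the sketches to have nearly proportional sizes.

Let $A\subset B$ with $\alpha=|A|/|B|\in[1/3,2/3]$, and let $A'=B\setminus A$. Let $\eta$ be the largest absolute error on the three pairs formed from $A,A',B$, so that $\mathbb E\{\eta^2\}\le3R$. We claim that
$$\Delta=\ln\frac{|S_A|}{\alpha|S_B|}\quad\text{satisfies}\quad\min\{1,|\Delta|\}=O(\eta).\tag{11}$$
We may assume $\eta\le1/24$. By (10),
$$J(S_A,S_B)\ge\alpha-2\eta\ge\tfrac14,\qquad J(S_{A'},S_B)\ge1-\alpha-2\eta\ge\tfrac14,\qquad J(S_A,S_{A'})\le\eta.$$
Measure cardinalities in units of $|S_B|$. Then $|S_A|,|S_{A'}|\le4$, so $|S_A\cap S_{A'}|\le8\eta$. Since $|S_{A'}\cap S_B|\ge1-\alpha-2\eta$, we get $|S_A\cap S_B|\le\alpha+10\eta$. The lower bound on $J(S_A,S_B)$ now gives $|S_A\setminus S_B|\le48\eta$. Hence $\alpha-2\eta\le|S_A|\le\alpha+58\eta$, which proves (11).

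Next take a chain $A_0\subset\dots\subset A_\ell\subseteq[n]$ with consecutive size ratios in $[1/3,2/3]$, and suppose that $D=\ln(|A_\ell|/(k|A_0|))>0$. Let $\Delta_1,\dots,\Delta_\ell$ be the values of $\Delta$ along the chain. Their sum is at least $D+\ln(k/|S_{A_\ell}|)$. By Markov's inequality, it is at least $D/2$ with probability at least $1-e^{-D/2}$.

Let $y\ge1$. If no $\Delta_j$ exceeds $y$, their sum is at most $y\sum_j\min\{1,|\Delta_j|\}$. By (11) and Markov's inequality again,
$$1-e^{-D/2}\le\sum_j\Pr\{\Delta_j>y\}+O\big(y\ell\sqrt R/D\big).\tag{12}$$

For the order of magnitude, start from size $\min(n,k^2)$ and halve repeatedly, rounding down, until size 1. Then $\ell\le2\log_2k$ and $D=\min\{\ln(n/k),\ln k\}\ge\ln2$. With $y=1$, each probability in (12) is $O(R)$ by (11). Thus $R=\Omega(\min\{1/\ell,D^2/\ell^2\})$, as required.

For the sharp constant we may assume $R\le1/\ln k$, since $\gamma_\sigma<1$. Let $s$ attain $\gamma_\sigma$, and take $|A_j|=\lfloor e^{sj}\ln k\rfloor$. Stop at the last size not exceeding $\min\{n,\ k\exp((\ln k)^{3/4})\}$. The size ratios tend uniformly to $e^{-s}$, while $\ell\sim(\ln k)/s$ and $D/\sqrt{\ln k}\to\infty$.

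If $y\to\infty$ slowly enough, (12) gives $\sum_j\Pr\{\Delta_j>y\}\ge1-o(1)$. When $\Delta_j>y$, we have $|S_{A_j}|\le3e^{-y}|S_{A_{j-1}}|$. By (10), the estimate for this pair is then $o(1)$, while its true similarity tends to $f(e^{-s})$. Summing the squared errors gives $\ell R\ge f(e^{-s})^2-o(1)$, that is, $R\ge(\gamma_\sigma-o(1))/\ln k$.

*Proof of the upper bounds.* Let $p:[n]\to(0,1]$ be non-increasing. Suppose that $ap(a)\le k/2$ for all $a$, and that $ap(a)\ge\lambda$ whenever $p(a)<1$. Sample the elements of $A$ with $h(x)\ge-\ln p(|A|)$. If there are none, or more than $k$, keep only the element with the largest hash value.

Let $a=|A|\le b=|B|$, $z=|A\cap B|$ and $r=p(a)/p(b)\ge 1$. Let $\bar\sigma$ be the formula for $\sigma$ evaluated at $(ra,b,z)$ in place of $(a,b,z)$. Then
$$\sigma(A,B)/r\le\bar\sigma\le\sigma(A,B),\qquad\mathbb E\{(\sigma(S_A,S_B)-\bar\sigma)^2\}=O(1/\lambda).\tag{13}$$

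The first assertion is immediate from the formulas. For the second, let $X,Y,Z$ be the sizes of the two samples and of their intersection, before any replacement. They are binomial, with means proportional to $(ra,b,z)$. Each of
$$\xi=\frac X{\mathbb E\{X\}},\qquad\xi'=\frac Y{\mathbb E\{Y\}},\qquad\zeta=\frac Z{\sqrt{\mathbb E\{X\}\mathbb E\{Y\}}}$$
has variance at most $1/\lambda$. Except with probability $8/\lambda$, both $\xi$ and $\xi'$ lie in $[1/2,2]$. In that case $\zeta\le2$ and no replacement occurs.

Put $w=\mathbb E\{X\}/\mathbb E\{X+Y\}$. The cosine and Sørensen-Dice estimates are then
$$\frac{\zeta}{\sqrt{\xi\xi'}}\qquad\text{and}\qquad\frac{2\zeta\sqrt{w(1-w)}}{w\xi+(1-w)\xi'}.$$
Both are Lipschitz on $[1/2,2]^2\times[0,2]$ with an absolute constant, and Jaccard is a 2-Lipschitz function of Sørensen-Dice. This proves (13).

We use two choices of $p$. For bounded $k$ there is nothing to prove, so let $k$ be large.

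*A random staircase.* Put $\lambda=\ln^3k$, $L=\ln(k/(2\lambda))$ and $c_j=\lambda e^{(j+\theta)L}$ for $j\ge0$. Let $p(a)=1$ for $a<c_0$, and $p(a)=\lambda/c_j$ for $c_j\le a<c_{j+1}$. Then (13) holds for each $\theta$, and $r\ne1$ with probability at most $\ln(b/a)/L$. By (10),
$$\mathbb E\{(\bar\sigma-\sigma(A,B))^2\}\le f(a/b)^2\,\frac{\ln(b/a)}L\le\frac{\gamma_\sigma}L.$$
Minkowski's inequality gives $R_\sigma(n,k)\le(\gamma_\sigma+o(1))/\ln k$ for every $n$.

*A power law.* Put $\lambda=\sqrt k$, $\delta=\ln(2n/k)/\ln(n/\lambda)\le1$ and $p(a)=\min\{1,(a/\lambda)^{-\delta}\}$. Then $ap(a)$ is non-decreasing, $np(n)=k/2$ and $r\le(b/a)^\delta$. By (10) and (13),
$$0\le\sigma(A,B)-\bar\sigma\le\delta\sqrt{a/b}\,\ln(b/a)\le\delta\le\frac{4\ln(n/k)}{\ln k}.$$
Hence $R_\sigma(n,k)=O(\delta^2+k^{-1/2})=O(\ln^2(n/k)/\ln^2k)$. ∎

## Conclusions

For the Jaccard index, the filtering step of [8] can be removed without introducing any bias. The samplers that achieve this keep the top elements of a random ranking with ties. Randomly shifted geometric hashing is worst-case optimal among them, for every expected size and simultaneously for every similarity value. For the other eight measures, exact unbiasedness without post-processing forces a sampler to keep everything.

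The cost of removing the filter is exponential. For the Jaccard, Sørensen-Dice and cosine similarities on sets of unrestricted size, root mean squared error $\varepsilon$ requires sample size $\exp((\gamma_\sigma+o(1))/\varepsilon^2)$, even when bias is allowed. We have not determined the leading constant in Theorem 4 when $\ln(n/k)=O(\sqrt{\ln k})$.
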